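# An Irrational Exponent for the Training Error of Learning Lipschitz Mappings from Distance Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that controls many outputs often receives only one number in return. Meier, Dang-Nhu and Steger showed that shrinking tuning curves learn a Lipschitz mapping from $d_A$ to $d_B$ dimensions from such feedback at a nearly optimal rate in the precision. Their guarantee grows exponentially with $d_B$, while their lower bound does not involve $d_B$. We determine the optimal dependence on $d_B$ for the *training error*, the mean error of all outputs produced during learning. Assume uniformly random inputs, noiseless Euclidean distance feedback, fixed $d_A\ge2$, large $d_B$, and $T\ge d_B^{2d_A+3}$ samples. Up to a power of $\log d_B$, the minimax training error is then $(d_B^{\gamma}/T)^{1/d_A}$, where

$$\gamma=\frac{d_A}{4}\Big(d_A+2-\sqrt{(d_A+2)^2-12}\Big).$$

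This exponent equals $1$ for $d_A=2$. For every $d_A\geq3$ it is irrational and larger than $1$, and it tends to $3/2$. The upper bound uses one bit of feedback per sample. The lower bound holds for all learners, even if they observe the exact distance.

**Keywords** sample efficiency · gradient-free learning · tuning curves · output dimension · minimax lower bounds

## 1 Introduction

Motor learning adjusts many degrees of freedom on the basis of a single measure of success. How much does each additional degree of freedom slow learning down? We study this question in the setting of Meier, Dang-Nhu and Steger [1]. A learner sees a random input $x\in[0,1]^{d_A}$, produces an output $y\in[0,1]^{d_B}$, and receives feedback on the distance from $y$ to the value $f(x)$ of an unknown Lipschitz mapping.

The dynamic bump algorithm of [1] reaches error $\varepsilon$ after $c_1\varepsilon^{-d_A}\log n$ samples, where $n$ is the population size. The same paper proves a lower bound of order $\varepsilon^{-d_A}$ for one-bit feedback. The two bounds differ greatly in their dependence on $d_B$. The constant $c_1$ in [1, Theorem 5] contains the volume of a $d_B$-dimensional ball of radius at least $2\sqrt{d_B}$, which is at least $4^{d_B}$. The lower bound uses only one output coordinate. Counting unknowns suggests that the right constant is linear in $d_B$.

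To see why this guess can fail, consider an arm with many joints that practises reaching. It could test a small change of its joint angles by comparing the errors of two trials. But no target position is presented twice, so the error also changes because the correct angles have moved. This *drift* acts like noise. Large perturbations overcome the drift, but they cause large errors. Alternatively, the learner can reduce the drift by first learning something about $f$ on a finer scale, where the same problem returns.

In related work, perturbation learning in linear networks takes time proportional to the number of outputs when errors can be compared on the same input [2], and a variant with a noisy baseline is analysed in [3]. For Lipschitz mappings with one output and higher-or-lower feedback, the optimal mean error has order $T^{-1/d_A}$ when $d_A\ge2$ [4]; see [5] for corrupted feedback. We know of no earlier result that determines the dependence on $d_B$ for Lipschitz mappings.

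Our contribution is to determine this dependence for the training error, for fixed $d_A\ge2$ and sufficiently many samples, up to a power of $\log d_B$. We construct a one-bit learner whose sample cost is polynomial in $d_B$, and we prove that no learner improves its exponent. In particular, the linear guess is false for every $d_A\ge3$.

## 2 Results

Write $a=d_A\ge2$ and $b=d_B$. Let $\mathcal F$ be the class of mappings $f:[0,1]^a\to[1/4,3/4]^b$ with

$$\|f(x)-f(x')\|\le\|x-x'\|_\infty ,$$

where $\|\cdot\|$ is the Euclidean norm. As in [1, Theorem 5], the target stays away from the boundary of the output space.

The inputs $x_1,x_2,\dots$ are independent and uniform. After seeing $x_t$, a possibly randomized learner outputs $y_t\in[0,1]^b$ and makes the error $L_t=\|y_t-f(x_t)\|$. With *exact feedback* it observes $L_t$. With *one-bit feedback* it chooses a threshold $\hat L_t$ and observes whether $L_t\le\hat L_t$. Its *training error* is

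$$\bar L_T=\frac1T\sum_{t=1}^T\mathbb E L_t .$$

This is the average height of its learning curve, exploratory outputs included.

### 2.1 Theoretical results

Let $\lambda\in(0,1]$ be the smaller root of $\lambda^2-(a+2)\lambda+3=0$, and put $\gamma=a\lambda/2$. We will use

$$a\lambda=2+(1-\lambda)^2,\qquad a+2-\lambda=3/\lambda,\qquad \lambda^2\le 2/a\le\lambda. \tag{1}$$

The inequality $\lambda^2\le2/a$ holds because $a\lambda^2=\lambda^3-2\lambda^2+3\lambda$ increases to $2$ on $(0,1]$. In the following statements, $b_0$ and $C$ depend only on $a$.

**Theorem 1 (Upper bound).** *Let $b\ge b_0$ and $T\ge b^{2a+3}$. There is a learner with one-bit feedback, which knows $T$, such that for every $f\in\mathcal F$,*

$$\bar L_T\le(\ln b)^{C}\,(b^\gamma/T)^{1/a}.$$

**Theorem 2 (Lower bound).** *Let $b\ge b_0$ and $T\ge b^{3/2}$. For every learner with exact feedback there is an $f\in\mathcal F$ such that*

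$$\bar L_T\ge(\ln b)^{-C}\,(b^\gamma/T)^{1/a}.$$

The logarithmic factors do not depend on $T$. In the range of Theorem 1, training error $\varepsilon$ therefore costs $b^\gamma\varepsilon^{-a}$ samples up to a power of $\ln b$, under either kind of feedback.

| $d_A$ | $2$ | $3$ | $4$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\gamma$ | $1$ | $\frac34(5-\sqrt{13})\approx1.046$ | $6-2\sqrt6\approx1.101$ | $30-5\sqrt{33}\approx1.277$ | $3/2$ |

The number $(a+2)^2-12$ is a square only for $a=2$, so $\gamma$ is irrational for all $a\ge3$.

The algorithm of [1] improves its outputs steadily, passing through all precisions in one run. Theorem 2 limits the constant in any guarantee of this kind.

**Corollary 3 (Learning curves).** *Let $b\ge b_0$ and let $K$ be a positive integer. Suppose that a learner satisfies $\mathbb EL_t\le(K/t)^{1/a}$ for all $f\in\mathcal F$ and all $K\le t\le Kb^a$. Then $K\ge(\ln b)^{-C}b^\gamma$.*

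Indeed, for $T=Kb^a$ the assumption gives $\bar L_T\le K\sqrt b/T+2(K/T)^{1/a}\le3/b$. Now apply Theorem 2 and enlarge $C$. The two theorems are proved in the supplementary material.

### 2.2 Origin of the exponent

This subsection is informal. Measure lengths in units of the spacing $T^{-1/a}$ between inputs. For nearby inputs $x$ and $p$, the squared error of an output $y$ drifts by about

$$2\langle f(x)-f(p),\,f(p)-y\rangle .$$

The drift is small if the error of $y$ is nearly orthogonal to the local variation of $f$. A noisy but nearly unbiased estimate of $f(p)$ has this property, even if its Euclidean error is large. Averaging $(w/s)^2$ random projections of the variation of $f$ over a cube of side $w$ gives noise $s$ per coordinate and drift of order $w$. Perturbations of size $s$ per coordinate then measure projections of $f$ to accuracy $w/s$.

Measurements on one scale thus enable measurements on a coarser scale. Take scales $W_{j+1}=W_j^\lambda$ and perturbation sizes $s_j=W_{j+1}/W_j$. Stage $j$ needs only a fraction $W_{j-1}^2/W_j^a$ of the inputs used by stage $j-1$, but its perturbations are larger by the factor $s_j/s_{j-1}$. All stages contribute the same total error when

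$$(2-a\lambda)+(1-\lambda)^2=0 .$$

This is the equation for $\lambda$. Starting from $W_0=\sqrt b$, the training error is $W_1=b^{\lambda/2}$.

## 3 Methods

### 3.1 Cells and sites

Put $\Lambda=\ln b$. We write $X\lesssim Y$ if $X\le\Lambda^CY$ for a constant $C$ depending only on $a$. Constants in $O(\cdot)$ also depend only on $a$, and $b$ is always large enough. A *dyadic number* is an integer power of two, and a *$w$-cube* is a dyadic cube of side $w$. Distances between inputs are measured in the maximum norm.

Define

$$W_j=b^{\lambda^j/2},\qquad s_j=W_{j+1}/W_j\le1 .$$

Let $w_j$ be $W_j$ rounded down to a dyadic number, and put $h=w_1$.

The learner partitions the input space into dyadic *cells*. A cell of side $H\le1/32$ stores a *centre* $c\in[0,1]^b$ with $\|f-c\|\le6H$ on the cell. Each cell runs independently on the samples that fall into it, and makes *attempts* to halve this bound.

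To describe an attempt, we multiply inputs and outputs by $h/H$. The cell then has side $h$ and consists of $h^a$ unit cubes, called *sites*. We identify a site with its midpoint $p$. Each site holds a vector $z$, its *anchor*, which is initially $c$.

### 3.2 Probes and rounds

A *probe* of a site $p$ in direction $u\in\{-1,1\}^b$ with amplitude $\rho$ uses the functions

$$\Phi_\pm(x)=\|f(x)-z\mp\rho u\|^2 .$$

On successive samples in the site, the learner outputs $z+\rho u$ and bisects the interval $[0,b^3]$ with its threshold bits, as if $\Phi_+$ were constant. It stops at length at most $1$ and takes the midpoint $\hat\Phi_+$. It obtains $\hat\Phi_-$ in the same way. The probe uses $O(\Lambda)$ samples and returns

$$\langle z,u\rangle+(\hat\Phi_--\hat\Phi_+)/(4\rho).$$

With the values $\Phi_\pm(p)$ in place of $\hat\Phi_\pm$, this would be exactly $\langle f(p),u\rangle$.

A *round* combines random sign perturbations [6] with the telescoping sum of multilevel Monte Carlo [7]. Its parameters are a set $\mathcal S$ of sites, a dyadic width $w$, and positive numbers $s,\beta$.

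**Algorithm 1: Round$(\mathcal S,w,s,\beta)$.**

1. For each $v$-cube $Q$ that meets $\mathcal S$, with $w\le v\le h$, draw $n=\lceil\Lambda^6v^2/s^2\rceil$ independent triples $(u,p,p^+)$. The entries are independent: $u$ is a uniform sign vector, $p$ is a uniform site of $\mathcal S$ in $Q$, and $p^+$ is a uniform site of $\mathcal S$ in the parent cube of $Q$.
2. Probe $p$ and $p^+$ in direction $u$ with amplitude $\rho=\Lambda^4\beta/w$. If $Q$ is the whole cell, omit $p^+$ and use $\langle c,u\rangle$ as its answer.
3. Let $\hat d_Q$ be the average over the triples of $u\cdot(\text{answer at }p-\text{answer at }p^+)$.
4. Give all sites in each $w$-cube $Q$ that meets $\mathcal S$ the new anchor $c+\sum_{Q'\supseteq Q}\hat d_{Q'}$.

A round lasts $\lceil\Lambda^{C_2}h^a\rceil$ samples, where $C_2$ is a large constant. Samples that no probe needs are answered with $c$.

### 3.3 The learning algorithm

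Suppose first that $a\ge3$, so that $\lambda<1$. Let $J$ be the largest index with $w_{J+1}\ge\Lambda^5$. Then

$$1\le J=O(\ln\Lambda),\qquad W_J\lesssim1,\qquad s_J\gtrsim1 .$$

For $j\ge1$, let $\ell_j$ be $W_{j-1}^{2/a}$ rounded down to a dyadic number. By (1), $w_{j+1}\le\ell_j\le w_j$.

Let $\mathcal S_0$ contain all sites. Obtain $\mathcal S_j$ from $\mathcal S_{j-1}$ by keeping one corner $\ell_j$-cube in each $w_j$-cube of $\mathcal S_{j-1}$. This is well defined because $\mathcal S_{j-1}$ is a union of $w_j$-cubes.

**Algorithm 2: One attempt.**

1. *Narrowing.* For $w=h,h/2,\dots,w_{J+1}$, run Round$(\mathcal S_J,w,1,6w)$.
2. *Widening.* For $j=J,J-1,\dots,1$, run Round$(\mathcal S_j,w_j,s_{j-1},2w_{j+1})$.
3. *Test.* All sites now have the same anchor $c'$. Output $c'$ on one more sample, with threshold $2h$. The attempt succeeds if the threshold is met.

For $a=2$, steps 1 and 2 are replaced by the single call Round$(\mathcal S_0,h,1,6h)$.

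The attempt is abandoned in three cases: a round ends with unfinished probes; an output would leave the output space; or the sum of the distances of the outputs from $c$ would exceed $\Lambda^{C_3}h^{a+1}$, where $C_3$ is a large constant. An abandoned attempt outputs $c$ on its remaining samples.

We return to the original units. Let $H_*$ be $hT^{-1/a}$ rounded down to a dyadic number. The learner starts with cells of side $1/32$, whose centres are found by the coordinate search in Section A.2. A cell of side larger than $H_*$ repeats attempts until one succeeds, and then splits into $2^a$ cells with centre $c'$. A cell of side $H_*$ always outputs its centre.

## 4 Discussion

### 4.1 Related problems in machine learning

Our setting is a contextual bandit problem with a specific loss. For general Lipschitz losses, the known rates have the output dimension in the exponent of $T$, with one evaluation per input [8] and with two [9]. For noisy convex losses, [10] determines the optimal exponent of $T$. Those problems are more general than ours, and their bounds do not determine the dependence on $b$ for noiseless distance feedback. A superlinear lower bound in the dimension is known for noisy convex bandits without inputs [11]. In Theorem 2 the feedback is noiseless, and the obstacle is the variation of the target.

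### 4.2 Scope and bio-plausibility

Theorem 2 places no restriction on memory or architecture, so it covers every plasticity rule that uses this feedback. The learner of Theorem 1 stores real vectors and is not a network of probabilistic synapses. The powers of $\ln b$ are large, so the results describe asymptotic scaling. We do not treat $a=1$.

It matters that exploratory errors are counted. Property 2 below also applies to a single round on all sites with $w=h\approx b^{1/a}$ and $s=h/\sqrt b$. That round halves the error bound of a cell with $\lesssim b$ samples, but its probes can be far less accurate than the current centre. The superlinear cost is the price of performing well while learning.

### 4.3 Functional role of tuning width

The cubes on which anchors are constant play the role of input tuning curves. As in [1], the cells shrink over time. Within each attempt, however, the width first narrows on a sparse set of inputs and then widens again. The narrow estimates are too noisy to serve as final outputs. Their purpose is to make the feedback less sensitive to the precise input. We do not prove that every optimal learner must follow such a schedule.

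### 4.4 Conclusion

For fixed $d_A\ge2$, large $d_B$ and sufficiently many uniform samples, the cost of a given training error scales as $d_B^\gamma$ up to logarithms. The exponential dependence in [1] can thus be reduced to a power below $3/2$. For $d_A\ge3$ it cannot be reduced to a linear dependence, even with exact distance feedback.

# Supplementary Material

## A Mathematical analysis

### A.1 Notation and preliminary lemmas

We call an event *likely* if its failure probability can be made smaller than any prescribed power of $1/b$ by adjusting constants. The intersection of polynomially many likely events is likely. Besides Chernoff bounds, we use the following standard facts.

**(F1)** For a uniform sign vector $u$ and fixed $g,e$, the variable $\langle u,g\rangle$ has sub-Gaussian norm $O(\|g\|)$, and $\langle u,g\rangle\langle u,e\rangle$ has sub-exponential norm $O(\|g\|\|e\|)$. By Bernstein's inequality, an average of $n\ge\Lambda$ independent variables of sub-exponential norm $O(v)$ is likely to be within $O(v\sqrt{\Lambda/n})$ of its mean [12, Chapter 2].

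**(F2)** A $b\times n$ matrix of independent uniform signs has operator norm $O(\sqrt b+\sqrt n)$ with probability at least $1-2e^{-b}$ [12, Theorem 4.4.5].

**(F3)** If $g\in\mathbb R^D$ has density proportional to $e^{-D\|g\|^2/2}$ times a log-concave function, then $\operatorname{Var}\langle g,v\rangle\le\|v\|^2/D$ [13]. Exponential tilts preserve this form of density. Hence each tail of $\langle g,v\rangle$ at distance $r$ from its mean has probability at most $e^{-Dr^2/(2\|v\|^2)}$.

**(F4)** A variable with a nonincreasing density $\varphi$ on $(z_0,\infty)$ has the law of $z_0+\kappa U$, where $U$ is uniform on $[0,1]$ and $\kappa>0$ is independent of $U$. This is Khinchine's representation [14]. Since $\varphi(z_0+z)=\mathbb E[\kappa^{-1}\mathbf 1_{\kappa\ge z}]$, we have $\mathbb E\kappa^{-1}=\sup\varphi$.

The next lemma bounds the overlap with a hidden direction by the information collected about it. This general strategy is familiar from query lower bounds such as [15].

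**Lemma 4 (Adaptive linear measurements).** *Let $D$ be large and let $\theta$ be uniform on the unit sphere of $\mathbb R^D$. A randomized observer adaptively chooses a bounded number of vectors $v_t$ and sees $\langle\theta,v_t\rangle+U_t$, where the $U_t$ are independent and uniform on $[0,1]$. It then outputs a vector $y$. Put*

$$I=\sum_t\ln\big(1+\|v_t\|/\sqrt D\big).$$

*With probability at least $1-1/D$, we have $D\langle\theta,y\rangle^2\le C_0(I+\ln D)\|y\|^2$, where $C_0$ is an absolute constant.*

*Proof.* Fix the observer's randomness and assume $\|y\|=1$. Fix an integer $1\le k\le D$. Modify the observer so that it stops, with an arbitrary unit output, before any measurement that would raise $I$ above $k$.

First replace $\theta$ by a Gaussian vector $g$ with law $\Gamma=N(0,\mathrm{Id}/D)$. The set $B_t$ of vectors consistent with the first $t$ observations is convex, and the posterior is $\Gamma$ conditioned on $B_t$. Given the past, the next observation $Z$ has density

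$$q(z)=\Pr\big(z-1\le\langle g,v_{t+1}\rangle\le z\mid\text{past}\big),$$

and $\Gamma(B_{t+1})=q(Z)\Gamma(B_t)$. With $\tau_{t+1}=\|v_{t+1}\|/\sqrt D$, fact (F3) gives

$$\mathbb E[q(Z)^{-1/2}\mid\text{past}]=\int\sqrt q\le1+2\int_0^\infty e^{-r^2/(4\tau_{t+1}^2)}dr\le(1+\tau_{t+1})^4 .$$

So $\Gamma(B_t)^{-1/2}\prod_{t'\le t}(1+\tau_{t'})^{-4}$ is a supermartingale, and the final set $B$ satisfies $\mathbb E\,\Gamma(B)^{-1/2}\le e^{4k}$.

Given all observations, the event $|\langle g,y\rangle|\ge r/\sqrt D$ has probability at most

$$\min\{1,2e^{-r^2/2}/\Gamma(B)\}\le2e^{-r^2/4}\Gamma(B)^{-1/2}.$$

Its unconditional probability is therefore at most $2e^{4k-r^2/4}$.

Now write $g=R\theta$, with $R$ independent of $\theta$, and put $\epsilon=D^{-3}e^{-k}$. The density of $R$ is of order $\sqrt D$ within distance $1/D$ of $1$, so $\Pr(|R-1|\le\epsilon)\ge\epsilon$. For any such value of $R$, couple the observations of $\theta$ and of $R\theta$ step by step. The coupling fails with probability at most

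$$\epsilon\,\mathbb E\sum_t\|v_t\|\le\epsilon\sqrt D\,e^k=D^{-5/2}.$$

In the spherical experiment we thus have

$$\Pr\big(|\langle\theta,y\rangle|\ge2r/\sqrt D\big)\le D^{-5/2}+2D^3e^{5k-r^2/4}.$$

For $r^2=20k+24\ln D$, this is at most $3D^{-5/2}$.

Take a union bound over $k$. If $I\le D$, the original observer agrees with the modified one for $k=\max\{1,\lceil I\rceil\}$, which gives the claim. If $I>D$, the claim is trivial. $\square$

### A.2 Upper bound

We first analyse one attempt in rescaled units. Let $G$ consist of the coordinate vectors and the normalized nonzero differences $f(x)-f(p)$, where $x$ is an input of the attempt and $p$ is its site. As $h^a\le b^{3/2}$, we have $|G|\le b^2$. The set $G$ is independent of the triples drawn in the rounds. Put

$$\|v\|_*=\max_{g\in G}|\langle v,g\rangle| .$$

The *directional error* of an anchor $z$ is the supremum of $\|z-f(x)\|_*$ over its site. Its *Euclidean error* is the supremum of $\|z-f(x)\|$. We prove three properties.

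1. Let $a\ge3$ and $1\le j\le J$. Then $|\mathcal S_j|s_j\lesssim h^as_0$. Moreover, each $v$-cube that meets $\mathcal S_j$, with $w_j\le v\le h$, contains $\gtrsim v^2/s_{j-1}^2$ sites of $\mathcal S_j$.
2. Consider a round with $h\le\sqrt b$, $\Lambda^5\le w\le\min\{h,\sqrt b\,s\}$ and $s\le1\le\beta\le6h$. Suppose that each $v$-cube meeting $\mathcal S$, with $w\le v\le h$, contains $\gtrsim v^2/s^2$ sites of $\mathcal S$, and that the anchors on $\mathcal S$ have directional error at most $\beta$. Then it is likely that all probes finish, using $\lesssim1$ samples per site, and that the new anchors have directional error at most $2w$ and Euclidean error at most $w+\sqrt b\,s/2$.
3. In the original units, an attempt always has total error $\lesssim h^aH$. It succeeds with probability at least $1/2$, and success implies $\|f-c'\|\le3H$ on the cell.

**Property 1.** Put $q_j=s_j/s_{j-1}=W_{j-1}^{(1-\lambda)^2}$. These numbers decrease with $j$ and are at least $1$. By (1), the retained fraction $(\ell_j/w_j)^a$ is within a factor $2^a$ of $W_{j-1}^{2-a\lambda}=1/q_j$. Hence $|\mathcal S_j|s_j\le2^{aj}h^as_0$, and $2^{aJ}\lesssim1$ gives the first claim.

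By construction, all $v$-cubes that meet $\mathcal S_j$ contain the same number $m_j(v)$ of its sites. We show by induction that

$$m_j(v)\ge2^{-aj}v^2/s_{j-1}^2\qquad(w_j\le v\le h).$$

We have $m_j(w_j)=\ell_j^a\ge2^{-a}W_{j-1}^2\ge2^{-a}w_j^2/s_{j-1}^2$, which settles $j=1$. For $j\ge2$ there are three cases.

- If $w_j\le v\le\ell_{j-1}$, then $m_j(v)=(v/w_j)^am_j(w_j)$, and $a\ge2$ gives the bound.
- If $v\ge w_{j-1}$, then
$$m_j(v)\ge2^{-a}\frac{m_{j-1}(v)}{q_j}\ge2^{-aj}\frac{v^2}{s_{j-1}^2}\cdot\frac{q_{j-1}^2}{q_j},$$
and the last factor is at least $1$.
- If $\ell_{j-1}\le v\le w_{j-1}$, then $m_j(v)=m_j(w_{j-1})$, so the previous case applies.

**Property 2.** On each level $v$, the expected number of probes assigned to a given site is $\lesssim1$, and there are at most $\Lambda$ levels. By Chernoff bounds, it is likely that each site is assigned $\lesssim1$ probes and, for $C_2$ large, receives enough samples to finish them. By (F1), it is likely that all directions satisfy $\|u\|_*\le\Lambda$.

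Consider one probe. Since $\rho\le h$ and the anchor has Euclidean error at most $\sqrt b\,\beta$, the values of $\Phi_\pm$ lie in $[0,b^3]$. For an input $x$ in the site $p$, put $e=f(x)-f(p)$. Then $\|e\|\le1$, and the definition of $G$ gives

$$|\Phi_\pm(x)-\Phi_\pm(p)|=\big|\|e\|^2+2\langle e,f(p)-z\mp\rho u\rangle\big|\le1+2\beta+2\rho\Lambda .$$

The lower end of the final bisection interval is at most some value $\Phi_\pm(x)$ at such an input, and the upper end is at least some such value. Hence $|\hat\Phi_\pm-\Phi_\pm(p)|\le2+2\beta+2\rho\Lambda$. The probe therefore returns $\langle f(p),u\rangle$ with error at most

$$(1+\beta)/\rho+\Lambda\le3w\Lambda^{-4}.$$

Let $\bar f_Q$ be the mean of $f(p)$ over the sites of $\mathcal S$ in $Q$. Let $d_Q$ be $\bar f_Q$ minus the corresponding mean for the parent of $Q$, or minus $c$ if $Q$ is the whole cell. We can write

$$\hat d_Q=\frac1n\sum_{k=1}^nu_k\langle u_k,e_k\rangle+\frac1n\sum_{k=1}^n\epsilon_ku_k .$$

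Here $e_k$ is independent of $u_k$, with $\mathbb Ee_k=d_Q$ and $\|e_k\|\le6v$. The probe errors satisfy $|\epsilon_k|\le6w\Lambda^{-4}$ and may depend on everything else.

By (F1), it is likely that the first average is within $O(v\sqrt{\Lambda/n})=O(s\Lambda^{-5/2})$ of $d_Q$ in $\|\cdot\|_*$. As $G$ contains the coordinate vectors, its Euclidean deviation is at most $\sqrt b$ times this.

The second average has $\|\cdot\|_*$-norm at most $6w\Lambda^{-3}$. By (F2), its Euclidean norm is likely to be

$$O\big(w\Lambda^{-4}(1+\sqrt{b/n})\big)=O(\Lambda^{-4}\sqrt b\,s),$$

where we used $\sqrt n\ge w/s$ and $w\le\sqrt b\,s$.

Now sum over the at most $\Lambda$ cubes containing a $w$-cube $Q$. The $d_{Q'}$ telescope, so the new anchor differs from $\bar f_Q$ by at most $w$ in $\|\cdot\|_*$ and at most $\sqrt b\,s/2$ in $\|\cdot\|$. Finally, $\|\bar f_Q-f(x)\|\le w$ for all $x\in Q$.

**Property 3.** An attempt uses $\lesssim h^a$ samples, and $c$ has error at most $6h$. The rule for abandoning an attempt thus bounds the total error by $\lesssim h^{a+1}$, which is $h^aH$ in the original units. The test and the Lipschitz condition show that success implies $\|f-c'\|\le3H$.

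It remains to show that success is likely. Let $a\ge3$, and apply Property 2 to the rounds in turn.

In a narrowing round, the site count follows from Property 1 if $v\ge w_J$, and from $w_J\lesssim1$ otherwise. The anchors have directional error at most $6w$ and Euclidean error $O(\sqrt b)$, and $\rho\lesssim1$. Each probing sample therefore has error $\lesssim\sqrt b\lesssim\sqrt b\,s_J$.

In widening round $j$, the site count is given by Property 1, and $w_j\le\sqrt b\,s_{j-1}$ because $W_{j-1}\le\sqrt b$. The previous round supplies anchors on $\mathcal S_j$ with directional error at most $2w_{j+1}$ and Euclidean error $\lesssim\sqrt b\,s_j$. Since $\rho\lesssim s_j$, each probing sample has error $\lesssim\sqrt b\,s_j$. The round produces new anchors on all of $\mathcal S_{j-1}$.

By Property 1, the probes of any round on $\mathcal S_j$ have total error

$$\lesssim|\mathcal S_j|\sqrt b\,s_j\lesssim h^a\sqrt b\,s_0\le2h^{a+1}.$$

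There are $O(\Lambda)$ rounds, so the distance budget is respected if $C_3$ is large. Each probing output differs from the target by at most $\beta+\rho\le7h$ in every coordinate. In the original units this is $7H<1/4$, so it stays in $[0,1]^b$. The final anchor has error at most $h+\sqrt b\,s_0/2\le2h$, so it is an admissible output and passes the test.

For $a=2$ we have $s_0=1$ and $h\le\sqrt b<2h$. Property 2 applies directly to the single round, and the same bounds follow.

**Proof of Theorem 1.** To initialize a cell of side $1/32$, fix a subcube of side $\epsilon=1/(100b)$ with midpoint $p$. Using only samples in this subcube, bisect for the squared errors of the $2b$ outputs $\frac12\mathbf 1\pm\frac12\mathbf e_k$, to resolution $\sqrt b\,\epsilon$. Here $\mathbf e_k$ is the $k$-th coordinate vector.

These squared errors vary by at most $2\sqrt b\,\epsilon$ on the subcube. Their differences therefore give each coordinate of $f(p)$ to within $3\sqrt b\,\epsilon$, and $f(p)$ to within $3b\epsilon<1/32$. Projecting the estimate onto $[0,1]^b$ gives a valid centre. The search takes $O(b^{a+1}\Lambda)$ samples in expectation, each with error at most $\sqrt b$. Its expected total error is $\lesssim b^{a+3/2}\le T^{1-1/a}$.

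By Property 3, all later centres are valid, and each cell makes at most two attempts in expectation. There are at most $H^{-a}$ cells of side $H$. The remaining expected total error is thus

$$\lesssim\sum_{H>H_*}h^aH^{1-a}+TH_*\lesssim hT^{1-1/a},$$

where the sum is over dyadic $H$. Since $h\le b^{\lambda/2}=b^{\gamma/a}$, the theorem follows. $\square$

### A.3 Lower bound

The target will be a sum of bumps on all scales, with random directions and slightly rough heights. The roughness of one bump masks the information about another, unless the learner's output has a large component in the direction of the first. Producing such an output requires either a large error or information about that direction. This yields a recursion between the scales.

**The random target.** Let $\Delta$ be the dyadic number with $1\le T\Delta^a<2^a$. Rescale the input space to $[0,1/\Delta]^a$, so that each unit cube receives between $1$ and $2^a$ inputs in expectation.

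In this section, $h$ denotes $(b/\Lambda^{C_1})^{\lambda/2}$ rounded down to a dyadic number. The constant $C_1$ is chosen at the end, and no implicit constant depends on it. Since $h^a\le b^{3/2}\le T$, we have $h\le1/\Delta$.

For a $w$-cube $Q$ in the input space, put

$$\psi_Q(x)=\max\{0,1-\operatorname{dist}(x,Q)/w\}.$$

This function equals $1$ on $Q$ and vanishes outside the open concentric cube $3Q$ of side $3w$. Colour the $w$-cubes with $3^a$ colours so that the sets $3Q$ of one colour are disjoint.

A *component* is a pair $i=(Q,\iota)$, where $Q$ has dyadic side $1\le w\le h$ and $\iota\in\{1,2\}$. Assign disjoint blocks of $D$ output coordinates to the triples (side, colour, $\iota$). There are $O(\Lambda)$ triples, so we can take $D\gtrsim b$. Let $\theta_i$ be a uniform unit vector in the block of $i$.

For each component $i$ and each dyadic cube $P$ of side $\delta\le1$, let $\eta_{i,P}$ be uniform on $[-1,1]$. All these random choices are independent. Define

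$$\alpha(\delta)=\frac{3^{-a}\,\delta}{8(1+\log_2(1/\delta))^2},\qquad \xi_i=\sum_P\alpha(\operatorname{side}P)\,\eta_{i,P}\,\psi_P,$$

$$r_i=\psi_Q\cdot(w+\xi_i),\qquad F=\sum_ir_i\theta_i .$$

For all values of the coefficients, $|\xi_i|\le1/4$ and $\xi_i$ is $O(1)$-Lipschitz. So $r_i$ is $O(1)$-Lipschitz and $0\le r_i\le2w$. At each point, at most one component per block is nonzero. Hence $F$ is $O(\sqrt\Lambda)$-Lipschitz and $\|F\|=O(h)$. It follows that

$$f(x)=\tfrac12\mathbf 1+(\Delta/\Lambda)\,F(x/\Delta)$$

belongs to $\mathcal F$.

It suffices to show that every deterministic learner for $F$, with outputs anywhere in $\mathbb R^b$, has training error at least $h/4$ on average over $F$. Averaging over the randomness of a general learner then gives an $f$ with $\bar L_T\ge\Delta h/(4\Lambda)$, which proves Theorem 2.

We may assume that this average training error is at most $h$. In this section put $s_t=\|y_t\|/\sqrt D$ and $\sigma=h^{1-1/\lambda}$. Since $h^{1/\lambda}\le\sqrt b$,

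$$\frac1T\sum_t\mathbb Es_t\lesssim\frac h{\sqrt b}\le\sigma,\qquad \sigma\ge b^{-1/2}. \tag{2}$$

**Masks.** Let $X=(x_1,\dots,x_T)$. Let $\delta_t$ be the largest dyadic $\delta\le1$ such that all other inputs are at distance at least $2\delta$ from $x_t$. Let $P_t$ be the $\delta_t$-cube containing $x_t$. Then $\psi_{P_t}$ equals $1$ at $x_t$ and vanishes at every other input. A union bound gives $\Pr(\delta_t\le\delta)=O(\delta^a)$.

Fix a component $i=(Q,\iota)$ of side $w$ and a time $t$ with $x_t\in3Q$. Call $t$ *crowded* if $\delta_t<w^\lambda/h$, and in this case put $w'=h$. Otherwise, let $w'$ be $w^\lambda/\delta_t$ rounded up to a dyadic number, so that

$$w^\lambda\le w'\le h,\qquad w^\lambda\le w'\delta_t<2w^\lambda. \tag{3}$$

The *mask* of $(i,t)$ is the component $j=(Q',3-\iota)$, where $Q'$ is the $w'$-cube containing $x_t$. It depends only on $X$, and its block differs from that of $i$. The mask is *cancelled* if $|\langle\theta_j,y_t\rangle|>w'/2$.

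We establish the following properties.

4. Given $X$, an observer of $\theta_i$ as in Lemma 4 can simulate the learner, making one measurement for each $t$ with $x_t\in3Q$. Given the past, the expected contribution of this measurement to $I$ is at most $s_t+O(\Lambda+\ln(1/\delta_t))$. It is $\lesssim w^{1-\lambda}s_t$ if $t$ is not crowded and its mask is not cancelled.

Write $I_i$ for this observer's value of $I$, and define

$$n_i=\mathbb E[I_i\mid X],\qquad\nu(w)=\frac1T\sum_{i\text{ of side }w}\mathbb En_i .$$

For a component $j=(Q',\iota')$, let $k_j(\delta)$ count the times $t$ with $x_t\in Q'$ and $\delta_t\le\delta$.

5. For dyadic $w\le h$ and $\delta\le1$ with $w\delta\ge1$, and every $\mu\ge0$,
$$\frac1T\sum_{j\text{ of side }w}\mathbb E\big[k_j(\delta)\min\{1,\mu n_j\}\big]\lesssim\mu(w\delta)^a\nu(w)+\frac1b .$$
6. For all dyadic $1\le w\le h$, we have $\nu(w)\lesssim\sigma w^{1-\lambda}$.
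7. The average training error is at least $h/4$.

**Property 4.** Reveal to the observer all random choices except $\theta_i$ and the coefficients $\eta_{j,P_t}$, where $x_t\in3Q$ and $j$ is the mask of $(i,t)$. Each hidden coefficient affects $F$ at only one input. If $x_t\notin3Q$, the observer knows $F(x_t)$ and can compute the feedback.

If $x_t\in3Q$, orthogonality of the blocks gives

$$L_t^2=\text{(known terms)}-2r_i(x_t)\langle\theta_i,y_t\rangle+(A+\alpha\eta)^2 .$$

Here $A+\alpha\eta=r_j(x_t)-\langle\theta_j,y_t\rangle$, with $\alpha=\alpha(\delta_t)$ and $\eta=\eta_{j,P_t}$. The observer knows $r_i(x_t)$ and $A$. The coefficient $\eta$ is independent of $\theta_i$ and of the past.

The noise $N=(A+\alpha\eta)^2$ has a nonincreasing density above its minimum $z_0$. Indeed, this density is $1/(4\alpha\sqrt z)$ times the number of solutions $\eta\in[-1,1]$ of $(A+\alpha\eta)^2=z$. By (F4), $N$ has the law of $z_0+\kappa U$.

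The observer draws $\kappa$ itself and measures with $v_t=-2r_i(x_t)\Pi y_t/\kappa$, where $\Pi$ projects onto the block of $i$. From the result it computes a feedback value with the correct conditional law. This reproduces the joint law of $\theta_i$, the revealed variables and the learner's outputs. The contribution of the measurement to $I$ is at most $\ln(1+4ws_t/\kappa)$.

If the mask is not cancelled, then $A+\alpha\eta\ge w'/4$ for all $\eta\in[-1,1]$. The density of $N$ is then at most $1/(\alpha w')$, and so is $\mathbb E\kappa^{-1}$. If $t$ is also not crowded, then $\delta_t\ge1/h$, so $\alpha\gtrsim\delta_t$. By (3), the expected contribution is at most

$$\frac{4ws_t}{\alpha w'}\lesssim w^{1-\lambda}s_t .$$

In every case, $N-z_0\ge\alpha^2(\eta-\eta_0)^2$, where $\eta_0\in[-1,1]$ is the minimizer. Hence

$$\mathbb E\kappa^{-1/4}\le\mathbb E(N-z_0)^{-1/4}\le2\alpha^{-1/2}.$$

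The general bound now follows from Jensen's inequality and

$$\ln(1+4ws_t/\kappa)\le s_t+\ln(4w)+4\ln(1+\kappa^{-1/4}).$$

This proves Property 4. Together with (2), it also shows that each $\nu(w)$ is finite.

We record one consequence. Let $y$ be computed from the learner's run, with $\|y\|\le s\sqrt D$, and let $r^2\ge2C_0s^2\ln D$. Lemma 4 and Markov's inequality give, for every component $j$,

$$\Pr\big(|\langle\theta_j,y\rangle|>r\mid X\big)\le\frac1D+\min\Big\{1,\frac{2C_0s^2n_j}{r^2}\Big\}. \tag{4}$$

**Property 5.** Fix $j=(Q',\iota')$, and condition on the unit cube that contains each input. It is likely that every unit cube within distance $10$ of $Q'$ contains $O(\Lambda)$ inputs. For $\delta=1$, this gives $k_j(\delta)=O(\Lambda w^a)$.

For $\delta<1$, the event $\delta_t\le\delta$ means that another input lies within distance less than $4\delta$ of $x_t$. For $x_t\in Q'$, it has conditional probability $O(\Lambda\delta^a)$. Group these events by the position of the unit cube modulo $10$ and by the rank of $t$ within that cube. There are $O(\Lambda)$ groups, each with at most $w^a$ events. Events in one group are conditionally independent, since they involve disjoint sets of inputs.

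As $w\delta\ge1$, Chernoff bounds give a number $m=O(\Lambda^2(w\delta)^a)$ with $\Pr(k_j(\delta)>m)\le b^{-6}$. Also $\mathbb Ek_j(\delta)^2=O(h^{2a})=O(b^3)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[k_j(\delta)\min\{1,\mu n_j\}\big]\le m\mu\,\mathbb En_j+1/b .$$

Summing over the at most $2T$ components of side $w$ proves the claim.

**Property 6.** Put

$$\Xi=\max_w\frac{\nu(w)}{\sigma w^{1-\lambda}},\qquad M=\Lambda+\Xi^{1/3}.$$

Fix $w$. Each input lies in $3Q$ for $O(1)$ components of side $w$. Property 4, inequality (2) and the tail bound for $\delta_t$ give

$$\nu(w)\lesssim\sigma w^{1-\lambda}+(w^\lambda/h)^a+\pi(w). \tag{5}$$

The second term accounts for crowded times. The third term $\pi(w)$ is the expected fraction of times that are not crowded and at which a mask for side $w$ is cancelled.

The ratio of the second term to the first increases with $w$. By (1), its value at $w=h$ is $h^{a\lambda-2/\lambda}\le1$. So the second term is at most the first.

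To bound $\pi(w)$, put $s=w^{\lambda-1}/M\le1/\Lambda$. By (2) and Markov's inequality, the expected fraction of times with $s_t>s$ is $\lesssim M\sigma w^{1-\lambda}$.

For the other times, apply (4) to the mask, with $y=y_t\mathbf 1_{s_t\le s}$ and $r=w'/2$. The condition on $r$ holds because $s\le1/\Lambda$. Times that are not crowded have only $O(\Lambda)$ possible values $\delta$ of $\delta_t$, and each value determines $w'$. By Property 5, one value contributes

$$\lesssim\frac1b+\frac{s^2}{w'^2}(w'\delta)^a\nu(w').$$

By (3) and the definition of $\Xi$, the second summand is at most

$$2^a\frac{\Xi\sigma}{M^2}\,w^{2\lambda-2+a\lambda}\,(w')^{-1-\lambda}\le2^a\frac{\Xi\sigma}{M^2}\,w^{(a+1)\lambda-\lambda^2-2}=2^a\frac{\Xi}{M^2}\,\sigma w^{1-\lambda}.$$

The last equality is the defining equation of $\lambda$.

Insert these bounds into (5), use $1/b\le\sigma$, and maximize over $w$. We obtain

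$$\Xi\lesssim M+\Xi/M^2\lesssim1+\Xi^{1/3}.$$

Since $\Xi$ is finite, this implies $\Xi\lesssim1$.

**Property 7.** By Property 6 and (1),

$$h^a\nu(h)\lesssim h^{a+2-\lambda-1/\lambda}=h^{2/\lambda}\le b\Lambda^{-C_1}. \tag{6}$$

For each $t$, let $j=(Q,1)$, where $Q$ is the $h$-cube containing $x_t$. The projection of $F(x_t)$ onto the block of $j$ is $r_j(x_t)\theta_j$, and $r_j(x_t)\ge3h/4$. Let $e_t$ be the normalized projection of $y_t$ onto this block, or zero if the projection vanishes. If $|\langle\theta_j,e_t\rangle|\le1/2$, then

$$L_t\ge\frac{3h}4\cdot\frac{\sqrt3}2>\frac h2 .$$

Apply (4) with $y=e_t$, $s=D^{-1/2}$ and $r=1/2$, and then Property 5 with $w=h$ and $\delta=1$. By (6), the expected fraction of times with $|\langle\theta_j,e_t\rangle|>1/2$ is

$$\lesssim\frac1b+\frac{h^a\nu(h)}D\lesssim\frac1b+\Lambda^{-C_1}.$$

Choose $C_1$ larger than the exponent of $\Lambda$ hidden in this bound. For large $b$ the fraction is then at most $1/2$, so the average training error is at least $h/4$. This completes the proof of Theorem 2. $\square$
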